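# Limits of Continuous Cubic Formulations with Fake Edges: Quasi-Cliques, Clubs, and Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract** Stozhkov, Buchanan, Butenko, and Boginski extended the Motzkin-Straus formulation to $s$-defective cliques and $s$-plexes by attaching a variable to each missing edge, and asked whether quasi-cliques and $s$-clubs admit similar formulations. For their cubic objective, we show that the answer is negative unless P = NP. We allow the edge variables to range over any compact subset of the unit cube that admits polynomial-time linear optimization and represents at least one maximum cluster. For every fixed rational density $\gamma\in(0,1)$ and every $\varepsilon>0$, any such program overestimates the $\gamma$-quasi-clique number of some $n$-vertex graphs by a factor of $n^{1/2-\varepsilon}$ unless P = NP, and by $n^{1-\varepsilon}$ unless NP $\subseteq$ BPP. For $s$-clubs with fixed $s\ge2$, the factor is $n^{1/2-\varepsilon}$ unless P = NP. The exponent 1 is optimal for quasi-cliques, and the exponent $1/2$ is optimal for clubs with even $s$. In contrast, we give an exact formulation of polynomial size for the maximum $s$-bundle problem.

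**Keywords** Motzkin-Straus formulation, clique relaxations, quasi-clique, $s$-club, $s$-bundle, cubic optimization, hardness of approximation.

## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph on $n$ vertices, with adjacency matrix $A_G$ and clique number $\omega(G)$. We write $\bar E$ for its set of missing edges, $\bar E(S)$ for the missing edges inside $S\subseteq V$, and $\Delta^n$ for the standard simplex. In 1965, Motzkin and Straus [11] proved that

$$\max_{x\in\Delta^n}x^TA_Gx=1-\frac1{\omega(G)}.\tag{1}$$

Network analysis often uses weaker notions of a cluster than a clique. We consider six standard models [13]. For a positive integer $s$ and $\gamma\in(0,1)$, a set $S\subseteq V$ is

- an *$s$-defective clique* if $|\bar E(S)|\le s$;
- an *$s$-plex* if no vertex lies on more than $s-1$ pairs of $\bar E(S)$;
- an *$s$-bundle* if the induced subgraph $G[S]$ has vertex connectivity at least $|S|-s$;
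- an *$s$-clique* if any two of its vertices are within distance $s$ in $G$;
- an *$s$-club* if $G[S]$ has diameter at most $s$;
- a *$\gamma$-quasi-clique* if $G[S]$ has at least $\gamma\binom{|S|}2$ edges.

For a model $\Pi$, let $\omega_\Pi(G)$ be the largest size of a cluster of that kind.

Stozhkov, Buchanan, Butenko, and Boginski [15] introduced *fake edge* variables $y\in[0,1]^{\bar E}$ and the cubic function

$$f_G(x,y)=x^TA_Gx+2\sum_{\{i,j\}\in\bar E}y_{ij}x_ix_j .$$

For the first two models, they found simple polytopes of vectors $y$ over which the maximum of $f_G$ equals $1-1/\omega_\Pi(G)$. Regularized versions were later developed for $s$-defective cliques by Bomze, Rinaldi, and Zeffiro [4], and for $s$-plexes by Bellesso, Bomze, and Rinaldi [2].

The conclusion of [15] asks about other models and names quasi-cliques and $s$-clubs. The question needs a framework, since every problem in NP can be encoded by a program of the form (1) on an auxiliary graph (see, e.g., [10]). We keep the objective $f_G$ and the product form of the feasible region, and leave the set of vectors $y$ almost unrestricted.

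**Definition 1** A *fake-edge relaxation* of $\Pi$ assigns to each graph $G$ a compact set $Y(G)\subseteq[0,1]^{\bar E}$ with the following property: for at least one maximum cluster $S$, some $y\in Y(G)$ equals 1 on $\bar E(S)$. Its value $\omega_Y(G)$ is defined by

$$1-\frac1{\omega_Y(G)}=\max_{(x,y)\in\Delta^n\times Y(G)}f_G(x,y).$$

The relaxation is *tractable* if, given $G$ and $D\subseteq\bar E$, the number $\max_{y\in Y(G)}\sum_{e\in D}y_e$ can be computed in polynomial time with additive error at most $1/2$. It is *exact* if $\omega_Y=\omega_\Pi$. It has *gap at most $\rho(n)$* if $\omega_Y(G)\le\rho(n)\,\omega_\Pi(G)$ for all sufficiently large graphs.

On the simplex we have

$$1-f_G(x,y)=\sum_{i\in V}x_i^2+2\sum_{\{i,j\}\in\bar E}(1-y_{ij})x_ix_j.\tag{2}$$

Thus the first requirement says only that the uniform vector on some maximum cluster $S$ can attain the value $1-1/|S|$. It follows that $\omega_\Pi(G)\le\omega_Y(G)\le n$. Tractability concerns the $y$ variables alone, and the cubic program itself may be NP-hard. The definition covers the polytopes of [15], efficiently constructible extended formulations, and rational polytopes with polynomial-time separation. The set $Y(G)$ need not be convex.

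In this paper we determine, assuming P $\ne$ NP, which of the six models have an exact tractable fake-edge relaxation. Quasi-cliques and $s$-clubs with $s\ge2$ do not, and their gaps are polynomially large (Theorems 1 and 2). For $s$-bundles such a relaxation exists (Theorem 3), and for $s$-cliques it follows directly from (1).

The closest earlier results concern the discrete problems. Pattillo et al. [12] proved that the maximum $\gamma$-quasi-clique problem is NP-hard for fixed $\gamma$. Our construction also gives polynomial inapproximability under worst-case assumptions (Corollary 1), which we have not seen in the literature. Asahiro et al. [1] proved that the maximum $s$-club problem is NP-hard to approximate within $n^{1/2-\varepsilon}$. Results of this kind do not by themselves bound the gap: the clique number is hard to approximate, yet (1) is exact. What we need is that it is hard to tell whether a *prescribed* large set extends to a cluster, even when the alternative is that all clusters are far smaller than that set. The related problem of testing maximality is known to be NP-hard for clubs [9] and for degree-based quasi-cliques [14].

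Both of our constructions use Lindsey's lemma, in a form familiar from the inner product extractor of Chor and Goldreich [5].

**Lemma 1** *Let $\mathbb F$ be a field with $r$ elements and let $\chi$ be a nontrivial additive character of $\mathbb F$. Suppose that independent random vectors $a,b\in\mathbb F^d$ take no value with probability greater than $\alpha$ and $\beta$, respectively. Then*

$$|\mathbb E\,\chi(\langle a,b\rangle)|\le\sqrt{r^d\alpha\beta}.$$

*Consequently, for $A,B\subseteq\mathbb F^d$ and $c\in\mathbb F$, the number of pairs in $A\times B$ with inner product $c$ differs from $|A||B|/r$ by at most $\sqrt{r^d|A||B|}$.*

The first claim holds because the matrix $[\chi(\langle a,b\rangle)]$ has orthogonal rows of norm $r^{d/2}$. The second follows by writing the indicator of $z=c$ as $r^{-1}\sum_{g\in\mathbb F}\chi(g(z-c))$.

Section 2 proves the lower bounds and discusses their sharpness. Section 3 establishes the formulation for $s$-bundles and completes the classification. Section 4 lists some open questions.

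## 2 Lower bounds for fake-edge relaxations

We begin with the algorithmic consequence of a small gap.

**Proposition 1** *Suppose that $\Pi$ has a tractable fake-edge relaxation with gap at most $\rho(n)$. Given a sufficiently large graph $G$ and a list of vertex sets of a common size $u\ge1$, one can distinguish the following cases in polynomial time:*

*(a) every maximum cluster contains a set from the list;*

*(b) $\omega_\Pi(G)<u/(3\rho(n))$.*

*Proof* For each listed set $U$, estimate the maximum of $\sum_{e\in\bar E(U)}y_e$ over $Y(G)$. Accept if, for some $U$, the estimate is at least $|\bar E(U)|-1/2$. In case (a), Definition 1 guarantees acceptance.

Conversely, suppose that we accept. Then some $U$ and $y\in Y(G)$ satisfy $\sum_{e\in\bar E(U)}(1-y_e)\le1$. Let $x$ be uniform on $U$. By (2),

$$1-f_G(x,y)\le\frac{u+2}{u^2}\le\frac3u.$$

Hence $u/3\le\omega_Y(G)\le\rho(n)\,\omega_\Pi(G)$, which excludes (b). □

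### 2.1 Lower bound for the maximum $\gamma$-quasi-clique problem

Fix a rational $\gamma\in(0,1)$ and an integer $d\ge7$. Let $r$ be a power of two that is sufficiently large in terms of $d$, and put $t=r^d$. We will blow up an instance of the clique problem using the following bipartite patterns.

**Lemma 2** *Let $p\in[0,1]$ be a multiple of $1/r$. Consider relations $R\subseteq[t]\times[t]$ that satisfy*

$$\big|\,|R\cap(A\times B)|-p|A||B|\,\big|\le r\sqrt{\mu|A||B|}\qquad\forall A,B\subseteq[t].\tag{3}$$

*(i) A relation satisfying (3) with $\mu=t$ can be constructed in time polynomial in $r$.*

*(ii) A random relation containing each pair independently with probability $p$ satisfies (3) with $\mu=\max\{|A|,|B|\}$, with probability at least $2/3$.*

*Proof* For (i), identify $[t]$ with $\mathbb F^d$ and choose $pr$ elements of $\mathbb F$. Let $R$ consist of the pairs whose inner product is one of these elements, and apply Lemma 1.

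For (ii), Hoeffding's inequality [7] bounds the failure probability for fixed nonempty $A,B$ by $2e^{-2r^2\mu}\le2e^{-r^2(|A|+|B|)}$. The sum over all $A,B$ is at most $2\big(\sum_{j\ge1}(te^{-r^2})^j\big)^2$, which tends to zero as $r\to\infty$. □

Let $(H,k)$ be an instance of the NP-complete clique problem [8], where $V(H)=\{1,\dots,N\}$ and $k\le N$. By adding universal vertices and increasing $k$ accordingly, we may assume $k\ge1/(1-\gamma)$. Then

$$p_0:=\gamma\,\frac{2k+1}{2k-1}\le1.$$

Take the least admissible $r$ with $r\ge\max\{N+1,\,8k^2/\gamma\}$. Put $p=\lfloor p_0r\rfloor/r$, and let $R$ satisfy (3) in either version of Lemma 2.

Let $H^+$ be $H$ with one more universal vertex, called $0$. The graph $G$ consists of disjoint independent sets $V_0,\dots,V_N$, where $V_0$ is a copy of $[t/2]$ and the others are copies of $[t]$. For each edge $\{i,j\}$ of $H^+$ with $i<j$, join $a\in V_i$ to $b\in V_j$ whenever $(a,b)\in R$. Note that $n\le r^{d+1}$.

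For nonempty $X,Z\subseteq V$, let $\operatorname{den}(X,Z)$ be the fraction of ordered pairs in $X\times Z$ that are adjacent. Define $\xi^X\in\Delta^{N+1}$ by $\xi^X_i=|X\cap V_i|/|X|$.

**Lemma 3** *If $|X||Z|\ge r^6t$, then*

$$\big|\operatorname{den}(X,Z)-p_0\,(\xi^X)^TA_{H^+}\xi^Z\big|\le\frac2r.\tag{4}$$

*In version (ii), this also holds if $\min\{|X|,|Z|\}\ge r^6$.*

*Proof* Put $\mu=t$ under the first hypothesis and $\mu=\max\{|X|,|Z|\}$ under the second. In both cases $|X||Z|\ge r^6\mu$. Apply (3) to $X\cap V_i$ and $Z\cap V_j$ for each ordered pair $(i,j)$ of adjacent vertices of $H^+$. By the Cauchy-Schwarz inequality, the errors sum to at most

$$r\sqrt\mu\sum_{i,j}\sqrt{|X\cap V_i|\,|Z\cap V_j|}\le r(N+1)\sqrt{\mu|X||Z|}\le\frac{|X||Z|}r.$$

Replacing $p$ by $p_0$ adds an error of at most $|X||Z|/r$. □

**Lemma 4** *If $\omega(H)<k$, then every $\gamma$-quasi-clique of $G$ has fewer than $r^3\sqrt t$ vertices. In version (ii), it has fewer than $r^6$ vertices.*

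*Proof* Let $S$ be a set of at least the stated size. Since $\omega(H^+)\le k$, it follows from (1) and (4) that

$$\operatorname{den}(S,S)\le p_0\Big(1-\frac1k\Big)+\frac2r=\gamma-\frac{\gamma}{2k^2-k}+\frac2r<\gamma-\frac1r.$$

A $\gamma$-quasi-clique of this size would have $\operatorname{den}(S,S)\ge\gamma(1-1/|S|)\ge\gamma-1/r$. □

**Lemma 5** *If $\omega(H)\ge k$, then every maximum $\gamma$-quasi-clique of $G$ omits fewer than $r^6$ vertices of $V_0$.*

*Proof* Let $S_0$ be the union of $V_0$ and the sets $V_i$ corresponding to a $k$-clique of $H$. By (4),

$$\operatorname{den}(S_0,S_0)\ge p_0\,\frac{4k^2}{(2k+1)^2}-\frac2r=\gamma+\frac\gamma{4k^2-1}-\frac2r\ge\gamma.$$

So $S_0$ is a quasi-clique, and any maximum quasi-clique $S$ has $|S|\ge(k+\frac12)t$. In particular, $\xi^S_0\le1/(2k+1)$.

Let $X=V_0\setminus S$. Each vertex of $X$ has fewer than $\gamma|S|$ neighbors in $S$, since otherwise it could be added to $S$. But if $|X|\ge r^6$, then (4) gives

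$$\operatorname{den}(X,S)\ge p_0(1-\xi_0^S)-\frac2r\ge\gamma+\frac{\gamma}{2k-1}-\frac2r>\gamma,$$

a contradiction. □

**Theorem 1 (Lower bound for $\gamma$-quasi-clique)** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon\in(0,\frac12)$.*

*(i) Unless P = NP, no tractable fake-edge relaxation for $\gamma$-quasi-cliques has gap at most $n^{1/2-\varepsilon}$.*

*(ii) Unless NP $\subseteq$ BPP, none has gap at most $n^{1-\varepsilon}$.*

*Proof* Take $d\ge14/\varepsilon$ and construct $G$ with the corresponding version of Lemma 2. This takes time polynomial in $N$. Split $V_0$ into $r^6$ sets of size $u=r^{d-6}/2$, and use these sets as the list in Proposition 1. If $\omega(H)\ge k$, then case (a) holds by Lemma 5.

If $\omega(H)<k$, then Lemma 4 and the bound $n\le r^{d+1}$ give, in the two versions respectively,

$$\frac u{\omega_\Pi(G)}>\frac{r^{d/2-9}}2>3n^{1/2-\varepsilon},\qquad\frac u{\omega_\Pi(G)}>\frac{r^{d-12}}2>3n^{1-\varepsilon}.$$

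Thus case (b) holds. A relaxation with the stated gap would therefore decide the clique problem in polynomial time, deterministically in (i) and with error probability at most $1/3$ in (ii). □

Since case (a) implies $\omega_\Pi(G)\ge u$, the same instances give the following.

**Corollary 1** *For fixed rational $\gamma\in(0,1)$ and $\varepsilon\in(0,\frac12)$, the $\gamma$-quasi-clique number cannot be approximated in polynomial time within $n^{1/2-\varepsilon}$ unless P = NP, or within $n^{1-\varepsilon}$ unless NP $\subseteq$ BPP.*

### 2.2 Lower bound for the maximum $s$-club problem

Fix $s\ge2$ and $d\ge22$, and put $\ell=\lfloor s/2\rfloor$. We reduce from the NP-complete problem of deciding whether a graph $H$ is 3-colorable. After adding isolated vertices, identify $V(H)$ with a field $\mathbb F$ whose order $r$ is a power of two, sufficiently large in terms of $s$ and $d$. Again put $t=r^d$.

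A *label* is a pair $(c,\sigma)\in\mathbb F\times\{1,2,3\}$, and $c$ is its *type*. Labels $(c,\sigma)$ and $(c',\sigma')$ are *incompatible* if $c=c'$ and $\sigma\ne\sigma'$, or if $\{c,c'\}\in E(H)$ and $\sigma=\sigma'$. Otherwise they are *compatible*. A proper coloring $\varphi$ is the same as a choice of pairwise compatible labels $(c,\varphi(c))$, one of each type. We call these the *$\varphi$-labels*.

A *row* is a vector $a\in\mathbb F^d$ with first coordinate 1, and a *column* is any vector $b\in\mathbb F^d$. Two distinct rows are linearly independent. The *cell* $(a,b)$ has type $\langle a,b\rangle$. There are $Q=t^2/r$ cells, with $Q/r$ of each type. The graph $G$ is built as follows.

1. For each cell and each of the three labels of its type, create a *track* carrying that label. A track is a path on $\ell$ vertices, which lie at *levels* $1,\dots,\ell$ in order.
2. If two distinct tracks in the same column have compatible labels, join their level-$\ell$ vertices by a *column edge*.
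3. For even $s$: if two distinct tracks in the same row have compatible labels, join their level-1 vertices.
4. For odd $s$: create a *hub* $(a,\Lambda)$ for each row $a$ and each set $\Lambda$ of one label or two compatible labels. Join it to the other hubs of row $a$, and to the level-1 vertices of the tracks in row $a$ whose labels lie in $\Lambda$.

There are at most $9rt$ hubs, so $n\le3\ell Q+9rt\le t^2$.

A *row link* is an edge from step 3, or a path between two level-1 vertices whose interior is a nonempty set of hubs. Its length is at least $\nu:=s-2\ell+1\in\{1,2\}$. If its length is exactly $\nu$, it joins tracks with compatible labels.

For a proper coloring $\varphi$, let $S_\varphi$ consist of the vertices of all tracks with $\varphi$-labels, together with all hubs $(a,\Lambda)$ for which $\Lambda$ contains a $\varphi$-label.

**Lemma 6** *The set $S_\varphi$ is an $s$-club.*

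*Proof* The set $S_\varphi$ has exactly one track in each cell. Within $S_\varphi$, any two tracks of a column are joined by a column edge, and any two tracks of a row are joined by a link of length $\nu$.

Consider a vertex at level $i$ in cell $(a,b)$ and a vertex at level $j\le i$ in cell $(a',b')$. The walk through cell $(a',b)$ has length at most

$$(\ell-i)+1+(\ell-1)+\nu+(j-1)=s+j-i\le s.$$

Here the column edge is omitted if $a=a'$, and the link is omitted if $b=b'$.

Now let $s=2\ell+1$. A hub of row $a$ reaches level 1 of any cell $(a,b')$ in at most two steps. From there it reaches every vertex of the track in $(a',b')$ in at most $2\ell-1$ further steps. Hubs of the same row are adjacent. Finally, consider hubs of distinct rows $a,a'$ that contain $\varphi$-labels of types $c,c'$. By linear independence, some column $b$ has $\langle a,b\rangle=c$ and $\langle a',b\rangle=c'$. The path through that column has length $1+(2\ell-1)+1=s$. □

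In the next four lemmata, $S$ is an $s$-club and $X_i$ is the set of tracks whose level-$i$ vertex belongs to $S$.

**Lemma 7** *Let $\tau,\tau'\in X_i$ lie in cells $(a,b)$ and $(a',b')$, where $a\ne a'$ and $b\ne b'$. Then $S$ contains an entire track in $(a,b')$ or $(a',b)$ whose label is compatible with the labels of both $\tau$ and $\tau'$. If $s$ is odd, $S$ also contains a hub of row $a$ or row $a'$.*

*Proof* Take a path of length at most $s$ in $G[S]$ between the two level-$i$ vertices. It splits into track edges, column edges, and row links. To change rows it needs a column edge, at level $\ell$. To change columns it needs a row link, at level 1. Since it starts and ends at level $i$, it also has at least $2(\ell-1)$ track edges.

These parts already have total length at least $1+\nu+2(\ell-1)=s$. Hence the path has exactly one column edge and exactly one link, and the link has length $\nu$. Between the two, the path traverses a single track from end to end. This track has the required properties, and for odd $s$ the link supplies the hub. □

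Fix a level $i$, a set $A$ of rows, and a set $B$ of columns. Call a label *frequent* if at least $r^{-5}|A||B|$ cells of $A\times B$ hold a track of $X_i$ with that label.

**Lemma 8** *If $|A||B|\ge r^{16}t$, then any two frequent labels are compatible.*

*Proof* Let $\lambda,\lambda'$ be frequent, and let $c$ be the type of $\lambda$. Choose $(a,b)$ uniformly among the cells of $A\times B$ that hold a track of $X_i$ with label $\lambda$. Independently, choose $(a',b')$ in the same way for $\lambda'$. The point probabilities of each chosen cell, of its row, and of its column are at most $r^5/(|A||B|)$, $r^5/|A|$, and $r^5/|B|$, respectively.

For $(g,h)\in\mathbb F^2\setminus\{(0,0)\}$, consider

$$\big|\mathbb E\,\chi\big(g\langle a,b'\rangle+h\langle a',b\rangle\big)\big|.$$

If $g,h\ne0$, apply Lemma 1 in dimension $2d$ to $(ga,hb)$ and $(b',a')$. This gives the bound $tr^5/(|A||B|)\le r^{-11}$. If one of $g,h$ is zero, Lemma 1 in dimension $d$ gives the bound $\sqrt{tr^{10}/(|A||B|)}\le r^{-3}$. By Fourier inversion on $\mathbb F^2$,

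$$\Pr\big[\langle a,b'\rangle=\langle a',b\rangle=c\big]\ge r^{-2}-r^{-3}.$$

Both $|A|$ and $|B|$ are at least $r^{16}$, so the probability that $a=a'$ or $b=b'$ is at most $2r^{-11}$. Hence some outcome has $a\ne a'$ and $b\ne b'$, with both $(a,b')$ and $(a',b)$ of type $c$.

Lemma 7 now gives a label of type $c$ that is compatible with both $\lambda$ and $\lambda'$. The only label of type $c$ compatible with $\lambda$ is $\lambda$ itself. □

**Lemma 9** *If $|S|>r^{18}t$, then $H$ is 3-colorable.*

*Proof* For some level $i$, the tracks of $X_i$ occupy at least $(r^{18}t-9rt)/(3\ell)\ge r^{17}t$ cells. Let $B_a$ be the set of occupied columns in row $a$. These sets form a chain under inclusion, because columns $b\in B_a\setminus B_{a'}$ and $b'\in B_{a'}\setminus B_a$ would contradict Lemma 7.

Order the rows so that $B_{a_1}\supseteq B_{a_2}\supseteq\cdots$. If $h|B_{a_h}|<r^{16}t$ held for every $h$, there would be fewer than $r^{16}t(1+\ln t)\le r^{17}t$ occupied cells. So, for some $h$, the sets $A=\{a_1,\dots,a_h\}$ and $B=B_{a_h}$ satisfy $|A||B|\ge r^{16}t$. Every cell of $A\times B$ is occupied.

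By Lemma 1, each type accounts for at least $(r^{-1}-r^{-8})|A||B|$ of these cells. One of its three labels is therefore frequent. By Lemma 8, these labels define a proper coloring. □

**Lemma 10** *If $H$ is 3-colorable and $S$ is a maximum $s$-club, then $S=S_\varphi$ for some proper coloring $\varphi$.*

*Proof* By Lemma 6, $|S|\ge\ell Q$. We apply Lemma 8 at each level, with all rows and all columns, and proceed in three steps.

1. *Each level determines a coloring.* At level $i$, each type has at most one frequent label. So the tracks of $X_i$ with frequent labels lie in distinct cells, which we call *good* for level $i$. At most $3Q/r^4$ tracks of $X_i$ have other labels, and there are at most $Q/r^4$ hubs. Since $|S|\ge\ell Q$, the number of cells that are not good for any given level is at most
$$\frac{(3\ell+1)Q}{r^4}<\frac Q{4r^3}.\tag{5}$$
In particular, every type has a frequent label at level $i$. These labels define a proper coloring $\varphi_i$.

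2. *All tracks follow one coloring.* Let $\tau\in X_i$ lie in a cell $(a,b)$ of type $c$. At least $t/r^2$ rows $a'$ satisfy $\langle a',b\rangle=c$, since this linear equation has the solution $a$. For each such $a'\ne a$, exactly $t/r^2$ columns $b'$ satisfy $\langle a,b'\rangle=\langle a',b'\rangle=c$. This gives at least $(t/r^2-1)^2\ge Q/(4r^3)$ cells $(a',b')$ with $a'\ne a$ and $b'\ne b$ for which all four cells in $\{a,a'\}\times\{b,b'\}$ have type $c$.

   By (5), one of them holds a track $\tau'\in X_i$ with label $(c,\varphi_i(c))$. Lemma 7 gives a track of type $c$, entirely in $S$, whose label is compatible with those of $\tau$ and $\tau'$. The three labels must be equal. Thus every track of $X_i$ has a $\varphi_i$-label. Moreover, every $\varphi_i$-label occurs on a track lying entirely in $S$, and hence in $X_1$. It follows that all the colorings $\varphi_i$ equal $\varphi:=\varphi_1$.

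3. *All hubs follow this coloring.* Suppose that $S$ has a hub $z$ in row $a$ that contains no $\varphi$-label. Then all neighbors of $z$ in $S$ are hubs of row $a$. Its distance in $G[S]$ from a hub of any other row is therefore at least $2+(2\ell-1)+1>s$. However, by (5), $X_1$ has two tracks in distinct columns and in distinct rows other than $a$. By Lemma 7, $S$ contains a hub of one of those rows, a contradiction.

We conclude that $S\subseteq S_\varphi$. Equality follows from Lemma 6, since $S$ is maximum. □

**Theorem 2 (Lower bound for $s$-club)** *Fix $s\ge2$ and $\varepsilon\in(0,\frac12)$. Unless P = NP, no tractable fake-edge relaxation for $s$-clubs has gap at most $n^{1/2-\varepsilon}$.*

*Proof* Take $d\ge11/\varepsilon$ and construct $G$ from $H$ in polynomial time. For $\sigma\in\{1,2,3\}$, let $U_\sigma$ be the set of level-1 vertices of the tracks with label $(0,\sigma)$. These three sets have size $u=t^2/r^2$, and we use them as the list in Proposition 1.

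If $H$ is 3-colorable, then case (a) holds by Lemma 10. Otherwise, Lemma 9 and the bound $n\le r^{2d}$ give

$$\frac u{\omega_\Pi(G)}\ge r^{d-20}>3r^{d-22}\ge3n^{1/2-\varepsilon},$$

which is case (b). A relaxation with the stated gap would thus decide 3-colorability in polynomial time. □

### 2.3 Sharpness of the bounds

The choice $Y(G)=[0,1]^{\bar E}$ has gap at most $n$. Hence the exponent in Theorem 1(ii) is optimal. Unless NP $\subseteq$ BPP, no tractable set of constraints improves by a polynomial factor on this trivial guarantee.

For clubs, let $Y(G)$ consist of the single binary vector with $y_{ij}=1$ exactly when $i$ and $j$ are within distance $s$ in $G$. By (1), its value is the $s$-clique number, so it is an exact relaxation for $s$-cliques. It is also a relaxation for $s$-clubs, and the standard ball argument (cf. [1]) bounds its gap.

**Proposition 2** *For even $s$, this relaxation for $s$-clubs has gap at most $\sqrt n$.*

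*Proof* Let $b$ be the largest size of a ball of radius $s/2$. Every such ball is an $s$-club, so $\omega_\Pi(G)\ge b$. An $s$-clique lies in a ball of radius $s$, which is covered by at most $b$ balls of radius $s/2$. The gap is therefore at most $\min\{b^2,n\}/b\le\sqrt n$. □

A complexity assumption cannot be avoided in Theorems 1 and 2. If P = NP, we can compute a maximum cluster $S$ and let $Y(G)$ contain only the indicator vector of $\bar E(S)$. Suppose that adding these fake edges created a clique $C$ with $|C|>|S|$. In the quasi-clique case, $C$ has no more missing edges than $S$, so it is a larger quasi-clique. In the club case, any vertex of $C\setminus S$ is adjacent in $G$ to the rest of $C$, so $C$ is a larger club. Both are impossible, and the relaxation is exact by (1).

## 3 Motzkin-Straus formulation for the maximum $s$-bundle problem

Call an ordered pair $(A,B)$ of disjoint nonempty vertex sets *separated* if no edge of $G$ joins $A$ to $B$. A set $S$ is an $s$-bundle if and only if every separated pair inside $S$ has $|A|+|B|\le s$. In particular, subsets of $s$-bundles are $s$-bundles. Write $\omega_s^b(G)$ for the $s$-bundle number.

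Let $Y_s^b(G)$ be the set of $y\in[0,1]^{\bar E}$ that satisfy

$$\sum_{i\in A,\ j\in B}(1-y_{ij})\ge|A|+|B|-s\qquad\text{for all separated pairs }(A,B).\tag{6}$$

These are the set-pair inequalities of vertex-connectivity augmentation, written in the variables $1-y_{ij}$. The uncrossing operation used below comes from the work of Frank and Jordán [6] on that problem.

**Proposition 3** *The polytope $Y_s^b(G)$ contains the indicator vector of $\bar E(S)$ for every $s$-bundle $S$. It has an explicit extended formulation with $O(n^4)$ variables and constraints, uniformly in $s$.*

*Proof* Let $(A,B)$ be separated, and put $A_0=A\cap S$ and $B_0=B\cap S$. For the indicator vector, the left side of (6) is $|A||B|-|A_0||B_0|$. If $A_0$ or $B_0$ is empty, this is at least $|A|+|B|-1$. Otherwise it is at least $|A\setminus A_0|+|B\setminus B_0|$, and $|A_0|+|B_0|\le s$. In both cases (6) holds.

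For the second claim, fix a missing edge $\{a,b\}$. Form a network with a source, a sink, and two copies $i',i''$ of each vertex $i$. Its arcs are as follows:

- from the source to $i'$, with capacity $\infty$ if $i=a$ and 1 otherwise;
- from $j''$ to the sink, with capacity $\infty$ if $j=b$ and 1 otherwise;
- from $i'$ to $j''$, with capacity $1-y_{ij}$ if $\{i,j\}\in\bar E$, and $\infty$ otherwise (including $i=j$).

Given a cut, let $A$ be the set of $i$ with $i'$ on the source side, and let $B$ be the set of $j$ with $j''$ on the sink side. The cut is finite exactly when $(A,B)$ is separated, $a\in A$, and $b\in B$. Its capacity is then

$$2n-|A|-|B|+\sum_{i\in A,\ j\in B}(1-y_{ij}).$$

By the max-flow min-cut theorem, (6) holds if and only if each of these networks admits a flow of value at least $2n-s$. There are $O(n^2)$ networks, each with $O(n^2)$ arcs. □

For $y\in Y_s^b(G)$, define a symmetric matrix $W$ by $w_{ij}=1-y_{ij}$ for $\{i,j\}\in\bar E$, with all other entries zero. Put $M=I+W$. By (2), $1-f_G(x,y)=x^TMx$ on $\Delta^n$. We write $\mathbf 1_S$ for the indicator vector of a vertex set $S$.

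**Lemma 11** *If $S$ is inclusionwise maximal among the $s$-bundles contained in $T\subseteq V$, then $\mathbf 1_T^TM\mathbf 1_S\ge|T|$.*

*Proof* Consider families of separated pairs $(A,B)$ that satisfy

$$A\subseteq T,\qquad B\subseteq S,\qquad|A\cap S|+|B|\ge s,\tag{7}$$

and whose sets $A\setminus S$ partition $T\setminus S$. Such a family exists. Indeed, for each $v\in T\setminus S$, the set $S\cup\{v\}$ contains a separated pair with more than $s$ vertices. This pair must contain $v$, and we order it so that $v\in A$.

Choose such a family $\mathcal F$ with as few members as possible. We claim that its sets $A\times B$ are pairwise disjoint. Otherwise, two members $(A,B)$ and $(A',B')$ have $A\cap A'\ne\emptyset$ and $B\cap B'\ne\emptyset$. Then both $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ are separated. The first of these pairs lies inside $S$, because $A\setminus S$ and $A'\setminus S$ are disjoint. It therefore has at most $s$ vertices, and

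$$\begin{aligned}|(A\cup A')\cap S|+|B\cap B'|&=\big(|A\cap S|+|B|\big)+\big(|A'\cap S|+|B'|\big)-\big(|A\cap A'|+|B\cup B'|\big)\\&\ge s.\end{aligned}$$

Replacing the two members by $(A\cup A',B\cap B')$ gives a smaller family, which proves the claim.

All the sets $A\times B$ lie in $T\times S$. By (6) and (7),

$$\mathbf 1_T^TW\mathbf 1_S\ge\sum_{(A,B)\in\mathcal F}\big(|A|+|B|-s\big)\ge\sum_{(A,B)\in\mathcal F}|A\setminus S|=|T\setminus S|.$$

Adding $\mathbf 1_T^T\mathbf 1_S=|S|$ completes the proof. □

**Theorem 3 (Motzkin-Straus formulation for $s$-bundle)** *For every graph $G$ and every integer $s\ge1$,*

$$1-\frac1{\omega_s^b(G)}=\max_{(x,y)\in\Delta^n\times Y_s^b(G)}f_G(x,y).\tag{8}$$

*Proof* By Proposition 3, the maximum is at least the left side. For the converse, let $(x,y)$ be optimal and put $\theta=x^TMx$. The first-order conditions in $x$ give $(Mx)_i=\theta$ whenever $x_i>0$.

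Number the vertices in the support of $x$ so that $x_1\ge\dots\ge x_k>0$, and put $x_{k+1}=0$. Starting from $S=\emptyset$, scan the vertices $1,\dots,k$ and add each one if the result is still an $s$-bundle. Let $T_h=\{1,\dots,h\}$. Since subsets of bundles are bundles, $S\cap T_h$ is a maximal $s$-bundle within $T_h$. By Lemma 11 and the nonnegativity of $M$,

$$\mathbf 1_{T_h}^TM\mathbf 1_S\ge h\qquad(h=1,\dots,k).$$

We have $x=\sum_{h=1}^k(x_h-x_{h+1})\mathbf 1_{T_h}$, with nonnegative coefficients. Therefore

$$\theta|S|=x^TM\mathbf 1_S\ge\sum_{h=1}^kh\,(x_h-x_{h+1})=1.$$

Hence $f_G(x,y)=1-\theta\le1-1/|S|\le1-1/\omega_s^b(G)$. □

The proof uses only the first-order conditions in $x$. Thus one greedy pass converts any local maximizer of (8) into an $s$-bundle with at least $\lceil1/(1-f_G(x,y))\rceil$ vertices.

It matters that exactness holds over the fractional polytope. For $s=3$, its binary points are the sets of missing edges that contain neither $K_{1,3}$ nor $K_{2,2}$. Either subgraph clearly violates (6). Conversely, if a binary $y$ violates (6) for $(A,B)$, then some pair in $A\times B$ has $y_{ij}=1$. Keep this pair, and delete an end other than $i,j$ from each pair with value zero. What remains is a complete bipartite graph of fake edges on more than $s$ vertices. The binary points for $s=3$ are therefore the square-free 2-matchings of the complement graph, over which linear optimization is NP-hard (see [3]).

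Combining Theorems 1–3 with the two formulations of [15] and the $s$-clique relaxation of Section 2.3, we obtain the classification.

**Corollary 2** *Assume P $\ne$ NP, and fix $s\ge2$ and a rational $\gamma\in(0,1)$. Exact tractable fake-edge relaxations exist for $s$-defective cliques, $s$-plexes, $s$-bundles, and $s$-cliques. They do not exist for $s$-clubs or $\gamma$-quasi-cliques.*

## 4 Conclusion

The fake-edge method of [15] extends to $s$-bundles. Unless P = NP, it does not extend to the two models proposed there, even approximately. The obstruction is that a set of fake edges completing a cluster also completes every subset of that cluster. Linear optimization over the fake edges can then detect extendable sets, which is hard for clubs and quasi-cliques. An exact formulation for these models must therefore change the objective, couple the two blocks of variables, or give up one of the requirements in Definition 1.

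Several questions are left open. The exponent 1 in Theorem 1 uses a randomized reduction, and a deterministic construction of the patterns in Lemma 2(ii) would give it under P $\ne$ NP. For odd $s$, we have not shown that the exponent in Theorem 2 is optimal. Finally, the three exact models defined by $G[S]$ alone are all closed under taking subsets. It would be useful to know which other efficiently recognizable properties with this closure admit exact tractable fake-edge relaxations.
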